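# The Exact Convergence Rate of Experience Replay in Policy Optimization: Sampling Noise, Buffer Turnover, and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case convergence rate of step-based policy gradient with experience replay. Suppose the method runs for $K$ iterations, collects $n$ Markovian samples in each, and replays the last $B$ batches. The guarantee of Zheng, Xie and Feng for the expected squared gradient norm is at best of order $\sqrt{B/K}$, and it involves unknown moments of the importance weights. For the same estimators and regularity conditions, we prove the rate $O(1/\sqrt{nK}+B/K)$ with no such moments. When the output iterate is drawn in proportion to its step size, the optimal rate is exactly

$$\Theta\left(\frac1{\sqrt{nK}}+\frac1{K/B+\log B}\right)$$

for every buffer size and every number of replay updates per iteration. A buffer of up to $\sqrt{K/n}$ batches therefore costs only a constant factor. Replaying the entire history still converges, at the optimal rate $1/\log K$. The lower bounds hold on Markov decision processes with at most four states and one policy parameter.

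## 1 Introduction

Experience replay (ER) lets an agent learn from each transition many times (Lin, 1992; Mnih et al., 2015). Experiments show that both the amount and the age of the stored data affect performance (Fedus et al., 2020). For step-based policy optimization, Zheng, Xie and Feng (2021) gave a finite-time theory. With step sizes $\eta_k=\eta_1k^{-r}$ and a buffer of $B$ batches, their main theorem states

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla J(\theta_k)\|^2=O\left(\frac1{K^{1-r}}+\frac1K\sum_{k=1}^K\eta_k\bar\rho_k+\varphi(nt)+\frac{t^2+B}{K^r}\right).\tag{1}$$

Here $t$ is a lag, $\varphi$ is the mixing rate, and $\bar\rho_k$ combines gradient correlations with second moments of the importance weights. Zheng, Xie, Feng and Choy (2026) obtain the same dependence on $B$ for selective replay.

The first term of (1) hides a factor $1/\eta_1$ and the last hides a factor $\eta_1$. No tuning therefore brings the bound below order $\sqrt{B/K}$. This leaves open how much a large buffer really costs.

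We show that the cost is governed by the *turnover count* $T_K=\sum_{k\le K}1/B_k$, where $B_k$ is the number of batches stored at iteration $k$. For a buffer of capacity $B$ we have $T_K\asymp K/B+\log B$, and the optimal rate is $1/\sqrt{nK}+1/T_K$. For fixed $n$, the comparison is as follows.

| Capacity $B$ | Best tuning of (1), with $\bar\rho_k$ bounded | This paper (tight) |
|---|---|---|
| constant | $K^{-1/2}\log K$ | $K^{-1/2}$ |
| $K^b$, $0<b\le 1/2$ | $K^{-(1-b)/2}$ | $K^{-1/2}$ |
| $K^b$, $1/2\le b<1$ | $K^{-(1-b)/2}$ | $K^{-(1-b)}$ |
| entire history | no convergence guarantee | $1/\log K$ (step-weighted output) |

Other analyses of sample reuse concern different estimators. Lin, Wang and Zhou (2024) give asymptotic and local results for independent samples from the occupancy measure. Montenegro et al. (2025) obtain dimension-dependent acceleration by reweighting whole trajectories. Recursive variance reduction also gives faster episodic rates (Xu, Gao and Gu, 2020). Occupancy and trajectory weights correct the state distribution, whereas the per-step weights studied here do not. Our lower bound shows what this difference costs.

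Delay enters additively in the rates for stochastic gradient descent with a fixed delay and unbiased noise (Arjevani, Shamir and Srebro, 2020; Stich and Karimireddy, 2020), and those results motivated the form of our upper bound. Adibi et al. (2024) treat delayed, strongly monotone stochastic approximation with Markovian data. Song et al. (2026) bound the bias of asynchronous policy updates by staleness times learning rate. Our analysis must also handle a chain that changes with the policy, repeated use of each sample, and unclipped weights.

The contributions are the following.

- **Bias and variance.** The single condition that step size times buffer size be small controls the importance weights, the staleness error and the variance.
- **Convergence.** We prove a bound with explicit constants for clipped and unclipped estimators. It covers fixed, growing and unlimited buffers, and any number of replay updates.
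- **A speed limit.** On a four-state problem, the turnover count limits the progress of every iterate, even with step sizes chosen from the data.
- **The exact rate.** Combining this with a noise lower bound gives matching bounds for all $K$, $n$ and $B$.

Section 2 describes the setting. Section 3 analyzes bias and variance, Section 4 states the convergence results, and Section 5 discusses them. The proofs are in the appendices.

## 2 Problem Description

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Total variation distance is half the $L^1$ distance. We write $\mu F=\int F\,d\mu$ and $\operatorname{osc}F=\sup_{s,s'}\|F(s)-F(s')\|$.

### 2.1 Markov Decision Process

Consider a Markov decision process (MDP) with reward $R(s,a)$, transition kernel $P_0$, discount $\gamma\in(0,1)$ and initial law $\nu$. The policies $\pi_\theta(a|s)$, $\theta\in\mathbb R^d$, are positive densities with respect to a common measure. Let $V^\theta$ and $Q^\theta$ be the discounted value functions, and let $A^\theta=Q^\theta-V^\theta$. The objective is $J(\theta)=(1-\gamma)\nu V^\theta$.

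Zheng et al. (2021) take the discounted occupancy measure $d_\theta$ to be the stationary law of the sampled chain. We make this precise with the restart kernel $\gamma P_0+(1-\gamma)\nu$, as do Xu, Wang and Liang (2020) and Zheng et al. (2026). The data form one trajectory of this kernel, with $s_1\sim\nu$. We write $P_\theta$ for the induced kernel on states, so that $d_\theta P_\theta=d_\theta$.

### 2.2 Policy Gradient

The policy gradient theorem (Sutton et al., 1999) gives

$$\nabla J(\theta)=\mathbb E_{s\sim d_\theta,\,a\sim\pi_\theta}\,g(s,a|\theta),\qquad g(s,a|\theta)=A^\theta(s,a)\nabla\log\pi_\theta(a|s).$$

### 2.3 Replay Estimators

Batch $i$ consists of the pairs $(s_t,a_t)$ with $(i-1)n<t\le in$, collected under $\pi_{\theta_i}$. At iteration $k$ the buffer holds the batches

$$\mathcal U_k=\{q_k,\dots,k\},\qquad q_k=k-B_k+1.$$

The sizes are deterministic, with $B_1=1$ and $B_{k+1}-B_k\in\{0,1\}$. *Capacity $B$* means $B_k=\min\{k,B\}$. The estimator is

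$$\widehat\nabla J_k(\theta)=\frac1{nB_k}\sum_{i\in\mathcal U_k}\ \sum_{t\in\text{batch }i}\psi\!\left(\frac{\pi_\theta(a_t|s_t)}{\pi_{\theta_i}(a_t|s_t)}\right)g(s_t,a_t|\theta).\tag{2}$$

The likelihood-ratio (LR) estimator has $\psi(f)=f$. The clipped (CLR) estimator has $\psi(f)=\min\{f,U_f\}$ with $U_f>1$. These are the two estimators covered by (1).

### 2.4 Regularity Conditions

**A.1** We have $|R|\le U_r$ and $\|\nabla\log\pi_\theta(a|s)\|\le U_\Theta$. The score $\nabla\log\pi_\theta(a|s)$ is $L_\Theta$-Lipschitz in $\theta$.

**A.2** Let $\delta_0=1$ and $\delta_\ell=\sup_{\theta,s,s'}\|P_\theta^\ell(s,\cdot)-P_\theta^\ell(s',\cdot)\|_{TV}$ for $\ell\ge1$. Then $\sum_{\ell\ge0}\delta_\ell\le\tau$.

Both follow from the assumptions of Zheng et al. (2021). With restarts, A.2 always holds for $\tau=1/(1-\gamma)$, and faster mixing permits a smaller $\tau$. Define

$$M=\frac{2U_rU_\Theta}{1-\gamma},\qquad L_g=\frac{2MU_\Theta+2U_rL_\Theta}{1-\gamma},\qquad \Lambda=L_g+\tau MU_\Theta,\qquad \sigma^2=\frac{M^2\tau}{n}.$$

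The next lemma collects standard facts.

**Lemma 1.** *We have $|J|\le U_r$, $\|g\|\le M$ and $\|\nabla J\|\le M$. The function $g$ is $L_g$-Lipschitz in $\theta$, and $\nabla J$ is $2\Lambda$-Lipschitz.*

### 2.5 The Replay Algorithm

**Algorithm 1 (ER-PG).** For $k=1,\dots,K$:

1. Collect batch $k$ under $\pi_{\theta_k}$ and form $\mathcal U_k$.
2. Set $\theta_k^0=\theta_k$. For $0\le h<K_{\rm off}$, set $\theta_k^{h+1}=\theta_k^h+\eta_k\widehat\nabla J_k(\theta_k^h)$.
3. Set $\theta_{k+1}=\theta_k^{K_{\rm off}}$.

The total step size of iteration $k$ is $\alpha_k=K_{\rm off}\eta_k>0$. Step sizes are deterministic unless stated otherwise. With $G_k^2=\mathbb E\|\nabla J(\theta_k)\|^2$, define

$$\mathrm{Err}^{\rm u}_K=\frac1K\sum_{k=1}^KG_k^2,\qquad \mathrm{Err}^{\rm w}_K=\frac{\sum_{k=1}^K\alpha_kG_k^2}{\sum_{k=1}^K\alpha_k}.$$

Each is the expected squared gradient norm at a randomly drawn iterate. They agree for constant step sizes.

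## 3 Variance and Bias under Replay

We assume A.1 and A.2 from now on.

**Definition 1.** The *turnover count* is $T_k=\sum_{\ell\le k}1/B_\ell$. The *rank* of batch $i\in\mathcal U_k$ is $p_{k,i}=(i-q_k+1)/B_k$, the fraction of the buffer that is at least as old as batch $i$.

For capacity $B\le K$, the bounds on harmonic numbers give

$$\max\{K/B,\ \log B\}\le T_K\le K/B+\log B.\tag{3}$$

**Definition 2.** Consider the condition

$$\alpha_kB_k\le\frac1{100W\Lambda}.\tag{4}$$

A run is *$W$-stable on $[j,K]$* in either of two cases:

- (i) the estimator is LR or CLR, $W=2$, and (4) holds for $1\le k\le K$;
- (ii) the estimator is CLR, $W=U_f$, and (4) holds for $j\le k\le K$.

Stability depends only on the inputs of the algorithm. In this section, fix a run that is $W$-stable on $[j,K]$. Unrestricted sums over $k$ run over $j\le k\le K$. For such $k$, let

$$v_k=\max_{h<K_{\rm off}}\|\widehat\nabla J_k(\theta_k^h)\|,\qquad \xi_k=\frac1n\sum_{t\in\text{batch }k}g(s_t,a_t|\theta_k)-\nabla J(\theta_k).$$

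Set $v_k=0$ and $\xi_k=0$ for $k<j$. The *buffer noise* and the *staleness error* are

$$\bar\xi_k=\frac1{B_k}\sum_{i\in\mathcal U_k}\xi_i,\qquad e_k=\max_{h<K_{\rm off}}\|\widehat\nabla J_k(\theta_k^h)-\nabla J(\theta_k)-\bar\xi_k\|.$$

### 3.1 Policy Movement Controls Staleness

The current policy depends on the replayed actions, so a replayed likelihood ratio need not have mean one (Lin et al., 2024; Montenegro et al., 2025). We therefore bound the weights on every sample path.

**Proposition 1 (Importance Weights).** *In iteration $k\in[j,K]$, every weight applied to batch $i$ is at most $Wp_{k,i}^{-1/2}$. Consequently $v_k\le2WM$.*

**Proposition 2 (Staleness Error).** *On every sample path,*

$$\sum_k\alpha_ke_k^2\le4.32\,W\Lambda\sum_kB_k\alpha_k^2v_k^2+\frac{WM^2}{\Lambda}.$$

This charges staleness to the actual update sizes $v_k$, which become small as the gradient and the buffer noise do.

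### 3.2 The Buffer Averages Out Dependent Noise

**Proposition 3 (Variance and Markovian Bias).**

*(a) If $\max\{j,q_k\}\le q\le\ell\le k\le K$, then*

$$\mathbb E\Big\|\sum_{i=q}^\ell\xi_i\Big\|^2\le16\sigma^2(\ell-q+1).$$

*In particular, $\mathbb E\|\bar\xi_k\|^2\le16\sigma^2/B_k$.*

*(b) The numbers $b_k=|\mathbb E\langle\nabla J(\theta_k),\xi_k\rangle|$ satisfy*

$$\Big(\sum_kb_k^2\Big)^{1/2}\le3M\sigma+44W\Lambda\sigma^2\Big(\sum_k\alpha_k^2\Big)^{1/2}.$$

Part (a) replaces the unknown $\bar\rho_k$ in (1) by an explicit quantity of order $\tau/(nB_k)$.

## 4 Finite-Time Convergence Analysis

**Theorem 1 (Convergence).** *Suppose Algorithm 1 is $W$-stable on $[j,K]$. Let*

$$C_0=6U_r+5WM^2/\Lambda,\qquad C_1=1300\,W\Lambda M^2\tau.$$

*Then*

$$\sum_{k=j}^K\alpha_k\,\mathbb E\|\nabla J(\theta_k)\|^2\le C_0+\frac{C_1}{n}\sum_{k=j}^K\alpha_k^2.\tag{5}$$

*If the step sizes are nonincreasing, then also*

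$$\sum_{k=j}^K\mathbb E\|\nabla J(\theta_k)\|^2\le\frac{C_0}{\alpha_K}+\frac{C_1}{n}\sum_{k=j}^K\alpha_k.\tag{6}$$

The buffer does not appear in either bound. It matters only through the step-size restriction (4).

### 4.1 Tuned Step Sizes

**Corollary 1.** *Take capacity $B\le K$, either estimator, and $W=2$.*

*(a) The constant step $\alpha=\min\{\sqrt{C_0n/(C_1K)},\,1/(200\Lambda B)\}$ gives*

$$\mathrm{Err}^{\rm u}_K=\mathrm{Err}^{\rm w}_K\le2\sqrt{\frac{C_0C_1}{nK}}+200\Lambda C_0\frac BK.$$

*(b) If $nB^2\ge K$, the steps $\alpha_k=1/(200\Lambda B_k)$ give*

$$\mathrm{Err}^{\rm w}_K\le\frac{200\Lambda C_0+39M^2\tau}{T_K}.$$

### 4.2 Polynomially Decaying Step Sizes

Theorem 1 also improves (1) for the schedule used there.

**Corollary 2.** *Let $\alpha_k=\alpha_1k^{-r}$ with $0<r<1$.*

*(a) If $B_k\le k^r/(200\Lambda\alpha_1)$ for all $k\le K$, then both estimators satisfy, with $W=2$,*

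$$\mathrm{Err}^{\rm u}_K\le\frac{C_0}{\alpha_1K^{1-r}}+\frac{C_1\alpha_1}{(1-r)nK^r}.$$

*(b) For CLR with any $\alpha_1$ and any buffer schedule, the same bound holds with $W=U_f$ after adding $M^2(100U_f\Lambda\alpha_1B_K/K^r)^{1/r}$.*

In (a) the buffer may grow like $k^r$ at no cost, although (1) then fails to tend to zero. In (b) with $r=1/2$, the term $B_K/\sqrt K$ of (1) is replaced by its square.

### 4.3 Matching Lower Bounds

Let $\mathcal C$ be the class of instances, each consisting of a finite MDP, a policy family and a starting parameter, with $\gamma=1/2$ and A.1 satisfied for $U_r=U_\Theta=L_\Theta=1$. On this class we may take $\tau=2$, so the constants in Corollary 1 are absolute. The next two theorems hold for both estimators. Their constants depend only on $U_f$, and are absolute for LR.

**Theorem 2 (Speed Limit).** *There are $c>0$, $C_*\ge1$ and an integer $k_*$ with the following property. Take capacity $B\le K$ with $nB^2\ge C_*K$. Then there is a four-state instance in $\mathcal C$, with $d=1$, on which*

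$$\mathbb P\left(\min_{k\le K}\|\nabla J(\theta_k)\|^2\ge\frac c{T_K}\right)\ge\frac12.$$

*This holds for every $K_{\rm off}$ and all step sizes with $\eta_k\le1$ for all $k$ and $\alpha_k\le1$ for $k<k_*$. The step sizes may depend on the data collected so far.*

**Theorem 3 (Exact Rate).** *For all $K,n,K_{\rm off}\ge1$ and every capacity $1\le B\le K$,*

$$\inf_{\alpha_1,\dots,\alpha_K\in(0,1]}\ \sup_{\mathcal C}\ \mathrm{Err}^{\rm w}_K\ \asymp\ \varepsilon^\star:=\frac1{\sqrt{nK}}+\frac1{K/B+\log B}.$$

*Moreover, every schedule $\alpha_k=\alpha_1k^{-r}$ with $\alpha_1\le1$ and $0\le r<1$ satisfies $\sup_{\mathcal C}\mathrm{Err}^{\rm u}_K\ge c(1-r)\varepsilon^\star$.*

Thus, for the uniform average in (1), no polynomial schedule with a fixed exponent improves on the order of Corollary 1(a) when $B\le K/\log K$.

## 5 Discussion

**(i) Sampling noise.** Replay divides the variance of one update by $B$, but each sample then enters $B$ iterations. In the worst case these effects cancel, and the noise term depends only on the number $N=nK$ of transitions. By Theorem 3, no capacity improves the worst-case order achieved by $B=1$.

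**(ii) Buffer turnover.** Storing $O(\sqrt N)$ transitions leaves the optimal order unchanged. For larger buffers, the rate is the reciprocal of the turnover count. Theorem 2 shows that larger steps or more replay updates do not remove this limit.

**(iii) Scope.** Like (1), our results use exact advantages and the full-buffer estimators (2). We do not treat critic error, subsampling of the buffer or data-dependent selection. The lower bounds concern ER-PG rather than all algorithms, and we do not claim optimal dependence on $\tau$ or $\gamma$. For the uniform average with $B>K/\log K$, our upper and lower bounds differ by a factor of at most $O(\log K)$.

## Appendix A. Proof Sketch for Theorems 1 and 2

For the upper bound, take constant $\alpha$ and $B$. An update direction has size about $\|\nabla J\|+\sigma/\sqrt B$. During the lifetime of a batch, the policy therefore moves about $\alpha B\|\nabla J\|+\alpha\sigma\sqrt B$. The replay error in the ascent inequality is $\Lambda$ times this distance times the update size. That product has order $\Lambda\alpha B\|\nabla J\|^2+\Lambda\alpha\sigma^2$. Condition (4) absorbs the first term, and the second does not involve $B$.

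For the lower bound, we build an MDP whose replayed gradient is, up to scaling and noise,

$$J'(\theta)-\frac1{B_k}\sum_{i\in\mathcal U_k}\sin(\theta-\theta_i).$$

The stale states pull the parameter toward its own past. This resembles the self-attracting diffusion on the circle of Benaïm, Ledoux and Raimond (2002). We give $J$ a slope of order $T_K^{-1/2}$ over a distance of order $T_K^{1/2}$. An energy argument shows that the iterates cannot cross this distance.

## Appendix B. Proofs of Preliminary Lemmas

### B.1 Regularity and Decoupling at All Lags

Zou et al. (2019) and Zheng et al. (2021) compare the trajectory with a frozen-policy chain at a single lag. We sum such comparisons over all lags. This is a form of the Poisson-equation method (Benveniste et al., 1990; Karimi et al., 2019).

Let $\vartheta_t$ be the parameter in use at time $t$, and let $\mathcal F_t$ be generated by $s_1,a_1,\dots,a_{t-1},s_t$. Define

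$$\bar g_\theta(s)=\int g(s,a|\theta)\pi_\theta(a|s)\,da,\qquad u_\theta^\ell=P_\theta^\ell\bar g_\theta-\nabla J(\theta),\qquad\bar\delta_\ell=\delta_{\lfloor\ell/2\rfloor}.$$

The sequence $\delta_\ell$ is nonincreasing, so $\delta_\ell\le\bar\delta_\ell$. Also $\sum_\ell\bar\delta_\ell\le2\tau$. In the next two proofs, $\epsilon=\|\theta-\theta'\|$.

**Proof of Lemma 1.** The bounds on $J$, $g$ and $\nabla J$ follow from $|V^\theta|,|Q^\theta|\le U_r/(1-\gamma)$. The policy gradient theorem started at $s$ gives $\|\nabla V^\theta(s)\|\le M/(1-\gamma)$. Hence $A^\theta$ is $2M/(1-\gamma)$-Lipschitz, and $g$ is $L_g$-Lipschitz.

Integrating the score along a segment gives $\|\pi_\theta(\cdot|s)-\pi_{\theta'}(\cdot|s)\|_{TV}\le U_\Theta\epsilon/2$. For bounded $F$ we have $\|\mu F-\mu'F\|\le\|\mu-\mu'\|_{TV}\operatorname{osc}F$. Therefore

$$\|\bar g_\theta-\bar g_{\theta'}\|_\infty\le\Lambda\epsilon,\qquad\|(P_\theta-P_{\theta'})F\|_\infty\le\tfrac12U_\Theta\epsilon\operatorname{osc}F,\qquad\operatorname{osc}P_\theta^\ell F\le\delta_\ell\operatorname{osc}F.\tag{7}$$

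The telescoping identity $(d_\theta-d_{\theta'})F=\sum_{\ell\ge0}d_\theta(P_\theta-P_{\theta'})P_{\theta'}^\ell F$ now gives

$$\|(d_\theta-d_{\theta'})F\|\le\tfrac12\tau U_\Theta\epsilon\operatorname{osc}F.\tag{8}$$

Since $\nabla J(\theta)=d_\theta\bar g_\theta$, its Lipschitz constant is at most $\Lambda+\tau MU_\Theta\le2\Lambda$. ∎

**Lemma 2.** *We have $\|u_\theta^\ell\|_\infty\le2M\delta_\ell$ and $\|u_\theta^\ell-u_{\theta'}^\ell\|_\infty\le7\Lambda\bar\delta_\ell\|\theta-\theta'\|$. Moreover, suppose bounded functions $F_\theta^\ell$ satisfy $P_\theta F_\theta^\ell=F_\theta^{\ell+1}$. Then for $t_0\le t$,*

$$\mathbb E[F^0_{\vartheta_t}(s_t)\mid\mathcal F_{t_0}]=F^{t-t_0}_{\vartheta_{t_0}}(s_{t_0})+\sum_{i:\,t_0\le in<t}\mathbb E\big[(F^{t-in-1}_{\theta_{i+1}}-F^{t-in-1}_{\theta_i})(s_{in+1})\mid\mathcal F_{t_0}\big].\tag{9}$$

*Proof.* The first bound follows from (7) and $\nabla J(\theta)=d_\theta P_\theta^\ell\bar g_\theta$. For the second, write

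$$D=P_\theta^\ell\bar g_\theta-P_{\theta'}^\ell\bar g_{\theta'}=P_\theta^\ell(\bar g_\theta-\bar g_{\theta'})+\sum_{m=0}^{\ell-1}P_\theta^m(P_\theta-P_{\theta'})P_{\theta'}^{\ell-1-m}\bar g_{\theta'}.$$

One of $m$ and $\ell-1-m$ is at least $\lfloor\ell/2\rfloor$, so $\sum_m\delta_m\delta_{\ell-1-m}\le2\tau\bar\delta_\ell$. By (7),

$$\operatorname{osc}D\le(2\Lambda\delta_\ell+4\tau MU_\Theta\bar\delta_\ell)\epsilon\le6\Lambda\bar\delta_\ell\epsilon.$$

Now use $u_\theta^\ell-u_{\theta'}^\ell=(D-d_\theta D)-(d_\theta-d_{\theta'})P_{\theta'}^\ell\bar g_{\theta'}$ together with (8).

For (9), the Markov property gives

$$\mathbb E[F^{t-m}_{\vartheta_{m-1}}(s_m)\mid\mathcal F_{m-1}]=F^{t-m+1}_{\vartheta_{m-1}}(s_{m-1}).$$

Telescope $\mathbb E[F^{t-m}_{\vartheta_m}(s_m)\mid\mathcal F_{t_0}]$ over $m=t_0,\dots,t$. The parameter changes only at the times $m=in+1$. ∎

### B.2 Inequalities for the Buffer

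Since $q_k$ is nondecreasing,

$$B_\ell\ge\ell-q_k+1\qquad(\ell\in\mathcal U_k).\tag{10}$$

Parts (c) and (d) below are Hardy-type inequalities, proved by Schur's test.

**Lemma 3.** *For every buffer schedule and all real $y_\ell$:*

- *(a) $B_k^{-1}\sum_{i=q_k}^\ell p_{k,i}^{-1/2}\le2p_{k,\ell}^{1/2}\le2$ for $\ell\in\mathcal U_k$;*
- *(b) $\sum_{k:\,\ell\in\mathcal U_k}p_{k,\ell}^{1/2}/B_k\le3$ for each $\ell$;*
- *(c) $\sum_k\big(B_k^{-1}\sum_{\ell\in\mathcal U_k}y_\ell\big)^2\le6\sum_\ell y_\ell^2$;*
- *(d) $\sum_kB_k^{-1}\big(\sum_{\ell\in\mathcal U_k}p_{k,\ell}^{1/2}y_\ell\big)^2\le6\sum_\ell B_\ell y_\ell^2$.*

*Proof.* Part (a) is the inequality $\sum_{m\le N}m^{-1/2}\le2\sqrt N$. For (b), use (10) to get

$$p_{k,\ell}=\prod_{m=\ell+1}^k\Big(1-\frac1{m-q_k+1}\Big)\le e^{-(T_k-T_\ell)}.$$

The term $k=\ell$ in (b) is at most $1$. Since $1/B_k=T_k-T_{k-1}$, the other terms sum to at most $\int_0^\infty e^{-x/2}dx=2$.

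By Cauchy–Schwarz and (a), the $k$th term in (c) is at most $2B_k^{-1}\sum_\ell p_{k,\ell}^{1/2}y_\ell^2$. Sum over $k$ and apply (b).

For (d), inequality (10) and part (a) give $\sum_{\ell\in\mathcal U_k}p_{k,\ell}^{1/2}/B_\ell\le2$. By Cauchy–Schwarz, the $k$th term is at most $2B_k^{-1}\sum_\ell p_{k,\ell}^{1/2}B_\ell y_\ell^2$. Apply (b) again. ∎

## Appendix C. Proofs of the Main Results

### C.1 Proof of Proposition 1

By Lemma 3(a), the weight bound at an update implies that the estimator has norm at most $2WM$ there. In case (ii), clipping gives the weight bound directly.

In case (i), use induction over all updates, starting from iteration $1$. Suppose every earlier estimator had norm at most $4M$. Condition (4) implies $\alpha_\ell\le1/(8MU_\Theta B_\ell)$. By (10),

$$U_\Theta\|\theta_k^h-\theta_i\|\le\frac12\sum_{\ell=i}^k\frac1{\ell-q_k+1}\le\frac12\Big(1+\log\frac1{p_{k,i}}\Big).$$

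The log-likelihood ratio is at most the left side. The current weight is therefore at most $\sqrt e\,p_{k,i}^{-1/2}\le2p_{k,i}^{-1/2}$, which completes the induction. ∎

### C.2 Proof of Proposition 2

The vector in the definition of $e_k$ is an average over $i\in\mathcal U_k$. For $i\ge j$, its $i$th term is

$$\frac1n\sum_{t\in\text{batch }i}\big[\psi(f_t)g(s_t,a_t|\theta_k^h)-g(s_t,a_t|\theta_i)\big]+\nabla J(\theta_i)-\nabla J(\theta_k),$$

where $f_t$ is the likelihood ratio in (2). Proposition 1 gives

$$|\psi(f_t)-1|\le\max\{1,\psi(f_t)\}\,|\log f_t|\le Wp_{k,i}^{-1/2}U_\Theta\|\theta_k^h-\theta_i\|.$$

By Lemma 1, the $i$th term has norm at most $3W\Lambda p_{k,i}^{-1/2}\sum_{\ell=i}^k\alpha_\ell v_\ell$. For $i<j$ we have $\xi_i=0$, and the $i$th term has norm at most $2WMp_{k,i}^{-1/2}$.

Average over $i$, exchange the sums, and apply Lemma 3(a):

$$e_k\le6W\Lambda\sum_{\ell\in\mathcal U_k}p_{k,\ell}^{1/2}\alpha_\ell v_\ell+4WM\,p_{k,j-1}^{1/2}.$$

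The last term is omitted when $j-1\notin\mathcal U_k$. Square this inequality, and use (4), Lemma 3(b,d) and $p_{k,j-1}\le p_{k,j-1}^{1/2}$:

$$\sum_k\alpha_ke_k^2\le\frac2{100W\Lambda}\Big(216W^2\Lambda^2\sum_kB_k\alpha_k^2v_k^2+48W^2M^2\Big).$$

This implies the claim. ∎

### C.3 Proof of Proposition 3

By Proposition 1, $\|\theta_{i+1}-\theta_i\|\le2WM\alpha_i$ for $i\in[j,K]$.

**(a)** Let $Z_t=g(s_t,a_t|\vartheta_t)-\nabla J(\vartheta_t)$. It is $\mathcal F_{t+1}$-measurable, has norm at most $2M$, and satisfies $\mathbb E[Z_t\mid\mathcal F_t]=u^0_{\vartheta_t}(s_t)$. For $t<t'$ in batches $q,\dots,\ell$, apply (9) to $u$ with $t_0=t+1$:

$$|\mathbb E\langle Z_t,Z_{t'}\rangle|\le4M^2\delta_{t'-t-1}+28W\Lambda M^2\sum_{i:\,t<in<t'}\alpha_i\bar\delta_{t'-in-1}.$$

Let $N=n(\ell-q+1)$. Over all pairs $t<t'$, the first term sums to at most $4M^2\tau N$.

In the second term, fix $i$. By (10), there are at most $n(i-q+1)\le nB_i$ choices of $t$, and the sum over $t'$ is at most $2\tau$. By (4), this $i$ contributes at most $0.56M^2\tau n$. Hence

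$$\mathbb E\Big\|\sum_tZ_t\Big\|^2\le4M^2N+2(4.56)M^2\tau N\le16M^2\tau N.$$

Dividing by $n^2$ proves (a).

**(b)** Let $F_\theta^\ell=\langle\nabla J(\theta),u_\theta^\ell\rangle$. By Lemmas 1 and 2, it is bounded by $2M^2\bar\delta_\ell$ and is $11\Lambda M\bar\delta_\ell$-Lipschitz in $\theta$.

Put $\Delta_m=n^{-1}\sum_{\ell=mn}^{mn+n-1}\bar\delta_\ell$. Then $\Delta_m\le1$ and $\sum_m\Delta_m\le2\tau/n$. Apply (9) with $t_0=(j-1)n+1$, and average over $t$ in batch $k$:

$$b_k\le2M^2\Delta_{k-j}+22W\Lambda M^2\sum_{i=j}^{k-1}\alpha_i\Delta_{k-1-i}.$$

The first sequence has $\ell^2$ norm at most $2M^2\sqrt{2\tau/n}\le3M\sigma$. Young's convolution inequality bounds the norm of the second by $44W\Lambda\sigma^2(\sum_k\alpha_k^2)^{1/2}$. ∎

### C.4 Proof of Theorem 1

Write $\nabla_k=\nabla J(\theta_k)$ and

$$\mathcal G=\sum_k\alpha_kG_k^2,\qquad\mathcal E=\sum_k\alpha_k\mathbb Ee_k^2,\qquad\mathcal X=W\Lambda\sum_kB_k\alpha_k^2\,\mathbb Ev_k^2,$$

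$$\mathcal N=W\Lambda\sigma^2\sum_k\alpha_k^2,\qquad\mathcal I=WM^2/\Lambda.$$

These quantities are finite by Proposition 1.

**Step 1: movement.** We have $v_k\le\|\nabla_k\|+\|\bar\xi_k\|+e_k$. Condition (4) and Propositions 2 and 3(a) give

$$\mathcal X\le0.03(\mathcal G+\mathcal E)+48\mathcal N,\qquad\mathcal E\le4.32\mathcal X+\mathcal I.\tag{11}$$

Eliminating $\mathcal E$ yields

$$\mathcal X\le0.035(\mathcal G+\mathcal I)+56\mathcal N.\tag{12}$$

**Step 2: correlation with replayed noise.** Let $q=\max\{j,q_k\}$. Summation by parts gives

$$B_k\langle\nabla_k,\bar\xi_k\rangle=\sum_{i=q}^k\langle\nabla_i,\xi_i\rangle+\sum_{\ell=q}^{k-1}\Big\langle\nabla_{\ell+1}-\nabla_\ell,\ \sum_{i=q}^\ell\xi_i\Big\rangle.$$

Here $\|\nabla_{\ell+1}-\nabla_\ell\|\le2\Lambda\alpha_\ell v_\ell$. By Proposition 3(a) and (10), the inner sum has $L^2$ norm at most $4\sigma\sqrt{B_\ell}$. With $b_\ell=0$ for $\ell<j$, it follows that

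$$|\mathbb E\langle\nabla_k,\bar\xi_k\rangle|\le\frac1{B_k}\sum_{\ell\in\mathcal U_k}\Big(b_\ell+8\Lambda\sigma\sqrt{B_\ell}\,\alpha_\ell\|v_\ell\|_{L^2}\Big).$$

Apply Cauchy–Schwarz, Lemma 3(c), Proposition 3(b) and $W\ge1$:

$$\sum_k\alpha_k|\mathbb E\langle\nabla_k,\bar\xi_k\rangle|\le\sqrt6\Big(3\sqrt{\mathcal N\mathcal I}+44\mathcal N+8\sqrt{\mathcal N\mathcal X}\Big)\le\mathcal I+\mathcal X+218\mathcal N.\tag{13}$$

**Step 3: ascent.** The vector $(\theta_{k+1}-\theta_k)/\alpha_k$ is the average of the estimators used in iteration $k$. It has norm at most $v_k$ and lies within $e_k$ of $\nabla_k+\bar\xi_k$. By smoothness,

$$J(\theta_{k+1})-J(\theta_k)\ge\frac{\alpha_k}2\|\nabla_k\|^2-\frac{\alpha_k}2e_k^2+\alpha_k\langle\nabla_k,\bar\xi_k\rangle-\Lambda\alpha_k^2v_k^2.$$

Take expectations and sum over $k$. Using (13), and then (11) and (12), we get

$$\mathcal G\le4U_r+\mathcal E+4\mathcal X+2\mathcal I+436\mathcal N\le4U_r+0.3\mathcal G+3.3\mathcal I+902\mathcal N.$$

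Hence $\mathcal G\le6U_r+5\mathcal I+1300\mathcal N$, which is (5).

**Step 4: uniform weights.** The run is also stable on $[i,K]$ for every $i\in[j,K]$. Multiply (5) for that interval by $1/\alpha_j$ if $i=j$, and by $1/\alpha_i-1/\alpha_{i-1}\ge0$ otherwise. Summing over $i$ gives (6). ∎

### C.5 Proofs of the Corollaries

Corollary 1(a) follows by substituting the step size in (5) with $j=1$. For part (b), use

$$\sum_k\alpha_k=\frac{T_K}{200\Lambda},\qquad\sum_kB_k^{-2}\le2+\frac K{B^2}\le3n.$$

Corollary 2(a) is (6) with $j=1$, together with $\sum_{k\le K}k^{-r}\le K^{1-r}/(1-r)$.

For Corollary 2(b), let $j=\lceil(100U_f\Lambda\alpha_1B_K)^{1/r}\rceil$. Bound each term with $k<j$ by $M^2$. If $j\le K$, the run is $U_f$-stable on $[j,K]$, and (6) bounds the remaining terms. ∎

### C.6 Proof of Theorem 2

For all lower bounds, fix $\varsigma\in(0,1/24]$ with

$$\Big(\frac{1+\varsigma}{1-\varsigma}\Big)^2\le U_f.$$

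For LR, take $\varsigma=1/24$. In our instances every likelihood ratio is at most $\min\{2,U_f\}$, so LR and CLR coincide. Constants denoted by $c$ and $C$ depend only on $\varsigma$.

**The instance.** Let $\gamma=1/2$ and $\mathcal S=\{0,\pi/2,\pi,3\pi/2\}$, with $\nu$ uniform. An action is a pair $a=(a',a'')\in\mathcal S\times\{\pm1\}$, and $P_0$ moves to state $a'$. For parameters $\lambda\le1/2$ and $\omega\le1$ chosen below, set $\theta_1=0$ and

$$R(s,a)=\lambda\big(\cos(a'-s)+a''\big),\qquad\pi_\theta(a)=\tfrac18\big(1+\varsigma\cos(\theta-a')\big)\big(1+\varsigma a''\sin\omega\theta\big).$$

The policy ignores the state. The first two derivatives of $\log\pi_\theta$ are bounded by $1$, so the instance belongs to $\mathcal C$.

Under $\pi_\theta$ we have $\mathbb E\cos(a'-x)=\frac\varsigma2\cos(\theta-x)$ for every real $x$, and $\mathbb Ea''=\varsigma\sin\omega\theta$. The law of the next state does not depend on the current state. Consequently

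$$P_\theta(\cdot,s)=d_\theta(s)=\tfrac14\big(1+\tfrac\varsigma2\cos(\theta-s)\big),\qquad V^\theta(s)=\tfrac{\lambda\varsigma}2\cos(\theta-s)+\text{const}(\theta).$$

Since $Q^\theta(s,a)=R(s,a)+\frac12V^\theta(a')$, for every real $x$ we have

$$\sum_a\pi_x(a)Q^\theta(s,a)=\tfrac{\lambda\varsigma}2\cos(x-s)+\lambda\varsigma\sin\omega x+\tfrac{\lambda\varsigma^2}8\cos(x-\theta)+\text{const}(\theta).$$

Differentiating in $x$ at $x=\theta$ gives $\bar g_\theta(s)=\lambda\varsigma\omega\cos\omega\theta-\frac{\lambda\varsigma}2\sin(\theta-s)$. With $\kappa=\lambda\varsigma^2/8$, we obtain

$$d_{\theta_i}\bar g_\theta=J'(\theta)-\kappa\sin(\theta-\theta_i),\qquad J'(\theta)=\lambda\varsigma\omega\cos\omega\theta.\tag{14}$$

**The replayed gradient.** Define

$$X_t(s,a)=\frac{\mathbf 1\{(s_t,a_t)=(s,a)\}}{\pi_{\vartheta_t}(a)}-d_{\vartheta_t}(s),$$

and let $\bar X_k(s,a)$ be its average over the buffer. Then (2) reads

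$$\widehat\nabla J_k(\theta)=\frac1{B_k}\sum_{i\in\mathcal U_k}d_{\theta_i}\bar g_\theta+\sum_{s,a}\bar X_k(s,a)\,\partial_\theta\pi_\theta(a)\,A^\theta(s,a).$$

By (14) and $|A^\theta|\le8\lambda$,

$$\widehat\nabla J_k(\theta)=\kappa\Big(-\frac1{B_k}\sum_{i\in\mathcal U_k}\sin(\theta-\theta_i)+z_k(\theta)\Big),\qquad\sup_\theta|z_k(\theta)|\le C\Big(\omega+\sum_{s,a}|\bar X_k(s,a)|\Big).\tag{15}$$

The constant $C$ does not depend on $\lambda$.

**The first iterations.** Given an integer $k_*$, set $\lambda=1/(64k_*)$. Since $|\widehat\nabla J_k|\le16\lambda$, the parameter travels a total distance of at most $1/4$ before iteration $k_*$. This already gives (16) below when $K\le k_*$, so assume $K>k_*$.

**The noise.** Set $j_1=k_*$ and $j_{\ell+1}=j_\ell+B_{j_\ell}$. Partition $[k_*,K]$ into the nonempty blocks $I_\ell=[j_\ell,j_{\ell+1})\cap[k_*,K]$.

On $I_\ell$ we have $B_{j_\ell}\le B_k\le2B_{j_\ell}$. Thus $\sum_{k\in I_\ell}1/B_k$ is at most $1$, and it is at least $1/2$ except possibly for the last block. There are therefore at most $3T_K$ blocks. The numbers $j_\ell$ double until they reach $B$ and then increase by $B$, so

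$$\sum_\ell\frac1{B_{j_\ell}}\le\frac2{k_*}+\frac K{B^2}.$$

The variables $X_t(s,a)-\mathbf 1\{s_t=s\}+\mathbf 1\{s_{t+1}=s\}$ are bounded, are $\mathcal F_{t+1}$-measurable, and have conditional mean zero given $\mathcal F_t$. Up to a telescoping error of at most $1$, a buffer sum of $X_t$ is thus a difference of two values of a martingale.

All buffers in block $I_\ell$ lie in one deterministic interval of at most $2nB_{j_\ell}$ time steps. Doob's $L^2$ inequality gives

$$\mathbb E\max_{k\in I_\ell}|\bar X_k(s,a)|^2\le\frac C{nB_{j_\ell}}.$$

Let $\beta_\ell=4\max_{k\in I_\ell}\sup_\theta|z_k(\theta)|$, and take $\omega=\omega_0/\sqrt{T_K}$. By (15),

$$\mathbb E\sum_\ell\beta_\ell^2\le C\Big(\omega_0^2+\frac1{k_*}+\frac K{nB^2}\Big).$$

Choose $\omega_0\le1/9$ small and $k_*,C_*$ large so that the right side is at most $1/20$. By Markov's inequality, $\sum_\ell\beta_\ell^2\le1/10$ with probability at least $1/2$.

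**Conclusion.** On this event, Lemma 4 of Appendix D applies with steps $\kappa\eta_k$ and gives

$$\max_{k\le K}|\theta_k|\le9\sqrt{T_K}.\tag{16}$$

Hence $|\omega\theta_k|\le1$ for all $k\le K$. By (14), $|J'(\theta_k)|\ge\lambda\varsigma\omega_0/(2\sqrt{T_K})$ for all these $k$. ∎

### C.7 Proof of Theorem 3

By (3), $\varepsilon^\star\asymp1/\sqrt{nK}+1/T_K$.

**Upper bound.** If $nB^2<K$, then $B/K<1/\sqrt{nK}$, and Corollary 1(a) applies. Otherwise use Corollary 1(b). On $\mathcal C$ we have $\Lambda=28$, so both schedules satisfy $\alpha_k\le1$.

**Lower bound when $nB^2\ge C_*K$.** Here $T_K\le2\sqrt{nK}$, so $\varepsilon^\star\le C/T_K$. Theorem 2 gives $G_k^2\ge c/T_K$ for every $k$, which proves both lower bounds.

**Lower bound when $nB^2<C_*K$.** Now $\varepsilon^\star\le C/\sqrt{nK}$ and $nB\le C\sqrt{nK}$. Let $S_j=\sum_{k=j}^K\alpha_k$. We use Lemma 5 of Appendix D.

If $S_1\le4\sqrt{nK}$, Lemma 5(a) gives $\mathrm{Err}_K^{\rm w}\ge c/\sqrt{nK}$. Otherwise Lemma 5(b) with $j=1$ gives the same bound.

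For a polynomial schedule, take $j=\lceil K/2\rceil$. Then

$$S_j\ge K\alpha_K/2\ge(1-r)S_1/2,\qquad\alpha_k\le2\alpha_K\quad(k\ge j).$$

If $S_j\le4\sqrt{nK}$, Lemma 5(a) gives $\mathrm{Err}_K^{\rm u}\ge c(1-r)/\sqrt{nK}$. Otherwise Lemma 5(b) gives

$$\mathrm{Err}_K^{\rm u}\ge\frac1{4S_j}\sum_{k=j}^K\alpha_kG_k^2\ge\frac c{\sqrt{nK}}.\qquad∎$$

## Appendix D. Proofs of Technical Lemmas

**Lemma 4 (Self-Attraction Limits Movement).** *Suppose real iterates, indexed as in Algorithm 1, satisfy*

$$\theta_k^{h+1}=\theta_k^h+\tilde\eta_k\Big(-\frac1{B_k}\sum_{i\in\mathcal U_k}\sin(\theta_k^h-\theta_i)+z_k^h\Big),\qquad0\le\tilde\eta_k\le1.$$

*Suppose $|\theta_i-\theta_{i'}|\le1/4$ for $i,i'\le k_*$. Suppose $[k_*,K]$ is partitioned into intervals $I_\ell$ with*

$$\sum_{k\in I_\ell}\frac1{B_k}\le1,\qquad|z_k^h|\le\frac{\beta_\ell}4\quad(k\in I_\ell),\qquad\sum_\ell\beta_\ell^2\le\frac1{10}.$$

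*Then $|\theta_k-\theta_1|\le9\sqrt{T_K}$ for all $k\le K$.*

*Proof.* Let $\iota=\sqrt{-1}$ and $m_k=B_k^{-1}\sum_{i\in\mathcal U_k}e^{\iota\theta_i}$. Track the current parameter $\theta$, the current buffer mean $m$ and the current tolerance $\beta$. Write

$$\chi=e^{-\iota\theta}m=\varrho e^{-\iota y},\qquad0\le\varrho\le1,\quad y\in(-\pi,\pi].$$

Define the energy

$$\Psi=\min\{\operatorname{Re}\chi,\ |\chi|\cos\beta\}=\varrho\cos\big(\max\{|y|,\beta\}\big)\le1.$$

Start at iteration $k_*$ with $\beta=0$, so that $\Psi\ge\cos(1/4)>3/4$. Whenever $\Psi\ge1/2$, we have $\varrho\ge1/2$ and $|y|\le\pi/3$. We examine the three possible operations, assuming $\Psi\ge1/2$ beforehand.

*Entering block $I_\ell$.* Set $\beta=\beta_\ell$. This lowers $\Psi$ by at most $1-\cos\beta_\ell\le\beta_\ell^2/2$.

*Updating the parameter.* The new angle is $y^+=y-\tilde\eta\varrho\sin y+\tilde\eta z$, where $|z|\le\beta/4\le\varrho\sin\beta$. The map $y\mapsto y-\tilde\eta\varrho\sin y$ is odd and nondecreasing. With $Y=\max\{|y|,\beta\}\le\pi/3$, we get

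$$|y^+|\le Y-\tilde\eta\varrho\sin Y+\tilde\eta\varrho\sin\beta\le Y.$$

Thus $\Psi$ does not decrease, and the real number $\theta-y$ is unchanged.

*Refreshing the buffer.* Here $\theta=\theta_{k+1}$. Put $b=B_{k+1}$. Then $m_{k+1}=m_k+(e^{\iota\theta}-o)/b$, where $o=m_k$ if the buffer grows and $o=e^{\iota\theta_{q_k}}$ otherwise. So $\chi$ changes by

$$w=w_k=(1-e^{-\iota\theta}o)/b.$$

Because $|o|\le1$, we have $\operatorname{Re}w\ge b|w|^2/2$.

Let $\tilde y$ be the projection of $y$ onto $[-\beta,\beta]$. Then

$$|\chi+w|\ge\operatorname{Re}\big((\chi+w)e^{\iota\tilde y}\big)\ge\varrho\cos(y-\tilde y)+\cos\beta\operatorname{Re}w-\beta|w|.$$

We also have $\varrho\cos\beta\cos(y-\tilde y)\ge\Psi$. This is an equality if $|y|\le\beta$. Otherwise it follows from $\cos\beta\cos(|y|-\beta)\ge\cos|y|$.

Multiply the last display by $\cos\beta$ and use $\cos^2\beta\ge1/2$. Together with $\operatorname{Re}(\chi+w)\ge\Psi+\operatorname{Re}w$, this shows that the new energy satisfies

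$$\Psi^+\ge\Psi+\frac{b|w|^2}4-\beta|w|\ge\Psi+\frac{b|w|^2}8-\frac{2\beta^2}b.\tag{17}$$

*Summation.* The negative terms from all operations total at most $\frac52\sum_\ell\beta_\ell^2\le1/4$. By induction, $\Psi\ge1/2$ throughout. Since $\Psi\le1$, inequality (17) also gives

$$\sum_{k=k_*}^{K-1}B_{k+1}|w_k|^2\le4.$$

By Cauchy–Schwarz, $\sum_{k=k_*}^{K-1}|w_k|\le2\sqrt{T_K}$.

At a refresh, the old and new values of $\chi$ have modulus at least $1/2$, and their angles differ by $|\Delta y|\le2\pi/3$. Hence $|w_k|\ge\sin(|\Delta y|/2)\ge|\Delta y|/\pi$. The total change of $\theta-y$ is therefore at most $2\pi\sqrt{T_K}$. Since $T_K\ge1$,

$$|\theta_k-\theta_1|\le\frac14+\frac{2\pi}3+2\pi\sqrt{T_K}\le9\sqrt{T_K}.\qquad∎$$

**Lemma 5 (Small Steps and Sampling Noise).** *Take capacity $B$ and deterministic steps $\alpha_k\le1$. Let $S_j=\sum_{k=j}^K\alpha_k$.*

*(a) Some instance in $\mathcal C$ has $G_k^2\ge c/(1+S_1)$ for all $k\le K$.*

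*(b) Some instance in $\mathcal C$ satisfies, for every $j$ with $S_j\ge4$,*

$$\frac1{S_j}\sum_{k=j}^K\alpha_kG_k^2\ge\frac c{n(K/S_j+B)}.$$

*Proof.* Let $\gamma=1/2$, and let $\nu$ and every $P_0(\cdot|s,a)$ be uniform on $\{-1,0,1\}$. The actions are $a=\pm1$ and the reward is $a$. For $\omega\le1$, set

$$\pi_\theta(a|s)=\tfrac12\big(1+a\,y_s(\omega\theta)\big),\qquad y_0(x)=\varsigma\cos x,\qquad y_{\pm1}(x)=\pm\varsigma\sin x.$$

This instance belongs to $\mathcal C$. It has $J(\theta)=\frac\varsigma3\cos\omega\theta$ and $A^\theta(s,a)=a-y_s(\omega\theta)$. The estimator (2) is the buffer average of

$$\phi_t(\theta)=\frac{\omega\,y_{s_t}'(\omega\theta)\big(1-a_ty_{s_t}(\omega\theta)\big)}{1+a_ty_{s_t}(\omega\vartheta_t)}.$$

Since $\varsigma\le1/24$, we have $|\phi_t|\le\omega/12$ and $|\phi_t'|\le\omega^2/12$.

**(a)** Take $\omega^2=1/(1+S_1)$ and $\omega\theta_1=\pi/2$. Then $|\omega\theta_k-\pi/2|\le1/12$ on every sample path. Hence $|J'(\theta_k)|\ge\varsigma\omega/4$.

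**(b)** Take $\omega=1$ and $\theta_1=0$. We first show that

$$G_i^2+G_k^2\ge\frac c{n(k-i+B)}\qquad\text{whenever}\quad1\le\sum_{\ell=i}^{k-1}\alpha_\ell\le3.\tag{18}$$

We have $\phi_t(0)=\varsigma s_t/(1+a_ty_{s_t}(\vartheta_t))$. Its conditional mean given $\mathcal F_t$ is $\varsigma s_t$, and $s_t$ is independent of all earlier state-action pairs. The variables $\phi_t(0)$ are therefore orthogonal, with second moments at least $2\varsigma^2/3$.

Let $Z=\sum_{\ell=i}^{k-1}\alpha_\ell\widehat\nabla J_\ell(0)$. It is a combination of at most $n(k-i+B)$ of these variables. The coefficients are deterministic and nonnegative, and their sum is at least $1$. Thus

$$\|Z\|_{L^2}^2\ge\frac{2\varsigma^2}{3n(k-i+B)}.\tag{19}$$

Every partial sum $Z'$ over the individual updates has smaller coefficients, so $\|Z'\|_{L^2}\le\|Z\|_{L^2}$.

Let $\theta^*$ be a point of $\pi\mathbb Z$ nearest to $\theta_i$. Then $\phi_t(\theta^*)=\cos(\theta^*)\phi_t(0)$ for every $t$. Put $D_\ell=\|\theta_\ell-\theta^*\|_{L^2}$. Let $D$ be the largest $L^2$ distance from $\theta^*$ among all iterates from $\theta_i$ to $\theta_k$, including the inner ones. By the bound on $\phi_t'$, each such iterate $\theta$ satisfies

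$$\theta-\theta^*=(\theta_i-\theta^*)+\cos(\theta^*)Z'+E',\qquad\|E'\|_{L^2}\le D/4.$$

Hence $D\le\frac43(D_i+\|Z\|_{L^2})$. The same identity at $\theta=\theta_k$ gives $\|Z\|_{L^2}\le D_i+D_k+D/4$. Combining these bounds,

$$\|Z\|_{L^2}\le2(D_i+D_k).\tag{20}$$

We also have $|\theta_k-\theta_i|\le1/4$, so both points lie within $\pi/2+1/4$ of $\theta^*$. On that range $|J'(\theta)|\ge\varsigma|\theta-\theta^*|/6$. Together with (19) and (20), this proves (18).

It remains to average (18). For $x\in[0,S_j)$, define $k(x)\in[j,K]$ by

$$\sum_{\ell=j}^{k(x)-1}\alpha_\ell\le x<\sum_{\ell=j}^{k(x)}\alpha_\ell.$$

Since $\alpha_\ell\le1$, inequality (18) applies to the pair $k(x),k(x+2)$ for $x<S_j-2$. Telescoping gives $\int_0^{S_j-2}(k(x+2)-k(x))\,dx\le2K$. By Cauchy–Schwarz,

$$2\sum_{k=j}^K\alpha_kG_k^2\ge\int_0^{S_j-2}\big(G_{k(x)}^2+G_{k(x+2)}^2\big)\,dx\ge\frac cn\cdot\frac{(S_j-2)^2}{2K+B(S_j-2)}.$$

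Since $S_j-2\ge S_j/2$, dividing by $S_j$ proves (b). ∎
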